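\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}

\title{Minimax rates for the mean of a long-memory linear process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual estimators of the mean of a FARIMA$(0,d,0)$ process, $0<d<1/2$, have an error of order $n^{d-1/2}$. For independent innovations with a known law and four moments, we show that this rate is optimal if and only if their Fisher information is finite, and we find what replaces it. For one-sided innovations with a concave distribution function, the minimax rate is $N_n^{d-1/2}$, with an explicit $N_n$ that ranges from $n\log^2n$ to $n^3$. For finitely valued innovations, $N_n=n^4$ is attained, and no innovation law allows an exponent larger than $4$. In particular, there is an innovation law for which the mean can be estimated at rate $\sqrt n$ if and only if $d\le3/8$. None of the estimators requires the value of $d$.
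\end{abstract}

\noindent\textbf{Keywords:} Long memory, Location parameter, Minimax rate, Non-regular model, Rational interpolation.

\section{Introduction}

Since Adenstedt (1974, see \cite{A}), slow estimation of the mean has been regarded as a basic feature of long memory. With memory parameter $d\in(0,1/2)$, the best linear unbiased estimator has an error of order $n^{d-1/2}$, and the sample mean is almost as good (see \cite{ST}, and \cite{Gi} for a recent account).

The nonlinear methods studied so far have the same rate. The usual M-estimators are equivalent to the sample mean, for Gaussian processes (Beran, 1991, see \cite{Be}) and for linear processes (see \cite{GKS}). The exact Gaussian likelihood was treated by Takabatake, Yu and Zhang (2025, see \cite{TYZ}), who proved a local minimax bound at this rate. Hallin {\it et al.} (1999, see \cite{HTSC}) and Robinson (2005, see \cite{Ro}) used the score function of non-Gaussian innovations. They assume finite Fisher information, and their rate is again Adenstedt's.

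Our starting point is the work of Bardet and Tchabo MBienkeu (2023, see \cite{BT}) on quasi-maximum likelihood (QML) estimation. They stress that the AR$(\infty)$ coefficients of a long-memory process add up to one, so that the mean disappears from the autoregressive equation. They conclude from this and from \cite{A} that a $\sqrt n$ rate is out of reach for the mean. The main technical task in their paper is to show that truncating the autoregression has a negligible effect on the other parameters.

We study this truncation error for its own sake, since it carries all the information on the mean. For the fractional filter it is, after normalization, a random analytic function of time, and the mean is its value at infinity. The innovations are the noise through which this function is observed, and their law decides how far it can be extrapolated. Writing the best possible error as $N_n^{d-1/2}$, we obtain:
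\begin{itemize}
\item $N_n=n$ if and only if the innovations have finite Fisher information;
\item an exact formula for the order of $N_n$ for one-sided innovations with a concave distribution function, which gives $n\log^2n$ for exponential innovations, $n^3$ for zero-inflated ones, and every power between $n$ and $n^3$;
\item $N_n=n^{4+o(1)}$ for finitely valued or lattice innovations, and $N_n\le n^{4+o(1)}$ for {\em every} innovation law.
\end{itemize}
Thus $n$ observations can locate the mean as accurately as the average of $n^4$ observations, and the exponent $4$ is the true limit. To our knowledge, no improvement on Adenstedt's rate was known for this model.

Several ingredients have a history. Discrete inputs are known to allow very fast identification of a {\em filter} (see \cite{DR}, \cite{GG}). Polynomial fitting under one-sided errors is studied in \cite{JMR}, and the conditioning of analytic extrapolation in \cite{DT}. Our recovery of unobserved innovations adapts an idea of Borwein, Erd\'elyi and K\'os (1999, see \cite{BEK}): a polynomial of degree $O(\sqrt m)$ can isolate the first of $m$ consecutive integers. The lower bounds use the splitting of a law into a smooth part and a remainder (as in \cite{BC}) and Lindeberg's replacement method.

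Section \ref{model} computes the truncation error. Section \ref{main} contains the main results, Section \ref{appli} applies them to standard laws, and Section \ref{concl} concludes. The proofs are in Section \ref{proofs}.

\section{The truncated autoregression of a fractional process}\label{model}

Let $(\eps_t)_{t\in\Z}$ be independent variables with a common law $G$, which is centered and has a positive finite variance. For $\mu\in\R$ and $d\in(0,1/2)$, we observe $X_1,\dots,X_n$, where
\begin{equation}
X_t=\mu+\sum_{j\ge0}a_j\,\eps_{t-j},\qquad \sum_{j\ge0}a_jz^j=(1-z)^{-d}.
\end{equation}
The autoregressive coefficients are given by $1-\sum_{k\ge1}u_kz^k=(1-z)^d$. For $\operatorname{Re}z>1/2$ and $j\ge0$, put
$$
b(z)=\frac{\Gamma(z-d)}{\Gamma(1-d)\Gamma(z)},\qquad q_j=\frac{\Gamma(j+1+d)}{\Gamma(d)\,j!},\qquad S(z)=\sum_{j\ge0}\frac{q_j\,\eps_{-j}}{z+j}.
$$
We have $q_j\asymp(j+1)^d$, and $b(t)\asymp t^{-d}$ with $b(t)\le1$ for integers $t\ge1$. The series $S(1)$ converges almost surely and the series $S(z)-S(1)$ converges absolutely, so $S$ is almost surely analytic. We write $u_k(d')$, $b(t;d')$ and $q_j(d')$ when $d$ is replaced by $d'$.

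\begin{prop}\label{prop}
For every integer $t\ge1$,
\begin{equation}\label{rep}
X_t-\sum_{k=1}^{t-1}u_kX_{t-k}=\eps_t+b(t)\,\big(\mu+S(t)\big).
\end{equation}
\end{prop}

This is a form of a classical partial Vandermonde identity. The left side is the residual used in QML estimation. For a given $d$, these residuals determine the sample.

\begin{Rem}
Linear combinations of the values $\mu+S(t)$ correspond to rational functions. If $R(x)=\sum_t\lambda_t/(x+t)$, then
\begin{equation}\label{key}
\sum_t\lambda_t\big(\mu+S(t)\big)=\mu\,\lim_{x\to\infty}xR(x)+\sum_{j\ge0}q_jR(j)\,\eps_{-j}.
\end{equation}
If $|R(j)|\le1/\max(j,H)$ with $H\ge1$, the last sum has variance $O(H^{2d-1})$. This is the order of the variance of an average of $H$ observations.
\end{Rem}

\section{Optimal rates for the estimation of the mean}\label{main}

\subsection{Definition of the rates and of the estimators}

An {\em estimator} may depend on $G$ but not on $d$, and it is translation equivariant. The law of its error therefore does not depend on $\mu$. Let $P^n_\mu$ be the law of the sample and $\TV$ the total variation distance. We call $\psi_n$ a {\em lower rate} if
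$$
\lim_{h\to0}\ \limsup_{n\to\infty}\ \TV\big(P^n_\mu,P^n_{\mu+h\psi_n}\big)=0 .
$$
By the two-point argument, no procedure then has an error $o_\P(\psi_n)$ locally uniformly in $\mu$, even if it knows $d$ and is not equivariant. A lower rate is the {\em minimax rate} if some estimator has error $O_\P(\psi_n)$.

For the upper bounds we assume $\E[\eps_0^4]<\infty$, and we start from a translation invariant $\widetilde d$ with $\widetilde d-d=O_\P(n^{-1/2})$. For instance, the series $X_t-X_{t-1}$ has summable coefficients and lag-one correlation $(d-1)/(2-d)$. If $\widehat\varrho$ is the sample version of this correlation, then $\widetilde d=(1+2\widehat\varrho)/(1+\widehat\varrho)$ is suitable (see \cite[Theorem 7.2.1]{BD}). Put
$$
\cD_n=\big[\widetilde d-n^{-1/3},\widetilde d+n^{-1/3}\big],\qquad e_t(d')=X_t-\overline X_n-\sum_{k=1}^{t-1}u_k(d')\big(X_{t-k}-\overline X_n\big).
$$
By \eqref{rep},
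\begin{equation}\label{f}
e_t(d)=\eps_t+f(t),\qquad\mbox{where}\quad f(z)=b(z)\big(\mu-\overline X_n+S(z)\big).
\end{equation}

Our weights come from the Fej\'er polynomial $F_k$, of degree $k-1$, defined by $F_k(\sin^2\vartheta)=\sin^2(k\vartheta)/(k\sin\vartheta)^2$. In terms of the Chebyshev polynomial, $F_k(y)=(1-T_k(1-2y))/(2k^2y)$. Hence the absolute values of its coefficients add up to at most $T_k(3)\le6^k$, and
\begin{equation}\label{fejer}
F_k(0)=1,\qquad 0\le F_k(y)\le\min\big(1,(k^2y)^{-1}\big)\quad\mbox{for }0<y\le1 .
\end{equation}
Fix $\rho=10^{-3}$ and $W_n=((1-\rho)n,n]$. For $1\le k\le\rho n/2$, let $t_i=n-(i-1)\lfloor\rho n/(2k)\rfloor\in W_n$ for $1\le i\le2k$, and define $\lambda_i$ by
\begin{equation}\label{R1}
\sum_{i=1}^{2k}\frac{\lambda_i}{x+t_i}=\frac{x^k(x+n)^{k-1}}{\prod_{i=1}^{2k}(x+t_i)}\,F_k\Big(\frac n{x+n}\Big).
\end{equation}
The estimators of the next subsection have the form
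\begin{equation}\label{est}
\widehat\mu_n=\overline X_n+\sum_{i=1}^{2k}\lambda_i\,\frac{\widehat f(t_i)}{b(t_i;\widehat d)}
\end{equation}
for suitable estimates $\widehat f$ and $\widehat d$. The more accurate these are, the larger $k$ can be.

\subsection{Regular and one-sided innovations}

Let $I(G)=\int(g')^2/g$ if $G$ has an absolutely continuous density $g$, and $I(G)=\infty$ otherwise.

\begin{theo}\label{th1}
If $I(G)<\infty$, the minimax rate is $n^{d-1/2}$. If $I(G)=\infty$ and $\E[\eps_0^4]<\infty$, there is an estimator with $\widehat\mu_n-\mu=o_\P(n^{d-1/2})$.
\end{theo}

The size of the gain can be found exactly under the following assumption.
\begin{itemize}
\item[\textbf{(C)}] There is $x_0$ such that $\eps_0\ge x_0$ almost surely and $Q(u)=\P(\eps_0\le x_0+u)$ is concave on $[0,\infty)$.
\end{itemize}
So $G$ has a nonincreasing density on $(x_0,\infty)$ and possibly an atom at $x_0$. Define
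\begin{equation}
K_n=\max\big\{K\in\N:\ n\,Q(e^{-K})\ge K\big\}.
\end{equation}
Since $Q(u)\ge Q(1)u$ on $[0,1]$, we have $\frac23\log n\le K_n\le n$ for large $n$.

\begin{theo}\label{th2}
Under \textbf{(C)} and $\E[\eps_0^4]<\infty$, the minimax rate is $(nK_n^2)^{d-1/2}$.
\end{theo}

\subsection{Case of discrete innovations}

For discrete laws there is a second source of information. A sample of size $n$ reveals about $n^2$ innovations that occurred before the first observation.

\begin{theo}\label{th3}
If $G$ has finite support, there is an estimator with
$$
\widehat\mu_n-\mu=O_\P\big((n^4)^{d-1/2}\big).
$$
If the distances between distinct support points of $G$ are bounded away from zero and $\E[\eps_0^4]<\infty$, the same holds with $n^4/\log^2n$ in place of $n^4$.
\end{theo}

The exponent $4$ cannot be improved, for these laws or for any other.

\begin{theo}\label{th4}
For every centered law $G$ with positive finite variance, and every $\gamma>0$,
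$$
\sup_{|h|\le n^{4d-2-\gamma}}\TV\big(P^n_\mu,P^n_{\mu+h}\big)\longrightarrow0 .
$$
\end{theo}

Comparing $2-4d$ with $1/2$ gives the following answer to the question of a $\sqrt n$ rate.

\begin{cor}
If $d\le3/8$, the mean can be estimated with error $O_\P(n^{-1/2})$ for every finitely supported $G$. If $d>3/8$, this is impossible for every $G$.
\end{cor}

\begin{Rem}
A polynomial of degree $n$ resolves distances of order $n^{-2}$ at both ends of $[0,1]$. We apply this in the variable $m/j$, $j\ge m$. At the endpoint $1$, it separates $\eps_{-m}$ from $\eps_{-m-1}$ as long as $m\le cn^2$. At the endpoint $0$, it attenuates the remaining innovations up to the lag $mn^2$. This explains the exponent $4$.
\end{Rem}

\section{Applications to standard innovation laws}\label{appli}

Table \ref{tab} lists the results for some centered laws. Under \textbf{(C)}, $K_n\asymp\log n$ if $Q(u)\asymp u^\alpha$ near zero, $K_n\asymp n^{1/(1+\beta)}$ if $Q(u)\asymp|\log u|^{-\beta}$, and $K_n\asymp n$ if $Q(0)>0$.

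\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Innovations & Order of $N_n$ & $\sqrt n$ rate\\
\midrule
Gaussian, Laplace, logistic & $n$ & never\\
Uniform, exponential, gamma with shape $\le1$ & $n\log^2n$ & never\\
\textbf{(C)} with $Q(u)\asymp|\log u|^{-\beta}$, $\beta>0$ & $n^{(3+\beta)/(1+\beta)}$ & iff $d\le1/(3+\beta)$\\
Zero-inflated exponential & $n^3$ & iff $d\le1/3$\\
Bernoulli, binomial & $n^{4+o(1)}$ & iff $d\le3/8$\\
Poisson, geometric & $n^{4+o(1)}$ & if $d<3/8$, not if $d>3/8$\\
\bottomrule
\end{tabular}
\caption{The best possible error is of order $N_n^{d-1/2}$.}\label{tab}
\end{table}

By the third line, when $d<1/3$ the $\sqrt n$ rate is exceeded even for some absolutely continuous innovations, which is the setting of \cite{BT}.

\section{Conclusion}\label{concl}

The rate at which the mean of a long-memory process can be estimated is not determined by its covariance. For one and the same fractional filter, the effective sample size varies between $n$ and $n^{4+o(1)}$ with the fine structure of the innovation law.

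These results describe the information contained in the model. The polynomial gains use the exact form of the filter and weights that are at least exponentially large in the degree $k$, so the estimators are not proposed for rounded or contaminated data. We have not treated other filters or an unknown $G$, and we do not know whether the factor $n^{-\gamma}$ in Theorem \ref{th4} can be replaced by any sequence tending to zero.

\section{Proofs}\label{proofs}

Constants $c,C>0$ do not depend on $n$, and ``w.h.p.'' means with probability tending to one. We put $\xi_t=-\sum_{k\ge1}\eps_{t-k}/k$. We use the following standard consequence of the Hellinger bound $\int(\sqrt{g(\cdot-v)}-\sqrt g)^2\le I(g)v^2/4$. If independent variables $Z_i$ with Fisher information at most $I$ are shifted by constants $v_i$, then
\begin{equation}\label{hell}
\TV(Z,Z+v)\le\tfrac12\sqrt I\,\|v\| .
\end{equation}

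\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{prop}]
On the left side of \eqref{rep}, the coefficient of $\mu$ is that of $z^{t-1}$ in $(1-z)^{d-1}$, namely $b(t)$. In particular $u_t=b(t)-b(t+1)=d\,b(t)/t$. The coefficient of $\eps_t$ is $1$ and those of $\eps_1,\dots,\eps_{t-1}$ vanish. The coefficient $c_{t,j}$ of $\eps_{-j}$ satisfies $c_{1,j}=a_{j+1}=q_j/(j+1)$ and $c_{t+1,j}=c_{t,j+1}-u_ta_{j+1}$. The formula $c_{t,j}=b(t)q_j/(t+j)$ follows by induction on $t$, because
$$
\frac{b(t)q_j}{j+1}\Big(\frac{j+1+d}{t+j+1}-\frac dt\Big)=\frac{t-d}t\,\frac{b(t)q_j}{t+j+1}=\frac{b(t+1)q_j}{t+1+j}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $I(G)<\infty$. By \eqref{rep}, adding $h$ to $\mu$ amounts to adding $hb(t)$ to $\eps_t$ for $1\le t\le n$. By \eqref{hell}, $\TV(P^n_\mu,P^n_{\mu+h})\le C|h|n^{1/2-d}$. The sample mean attains the corresponding rate.

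Let $I(G)=\infty$. By \cite[Theorem 4.2]{Hu}, $I(G)$ is the supremum of $(\E\phi'(\eps_0))^2/\E\phi^2(\eps_0)$ over compactly supported $\mathcal C^1$ functions, and by smoothing we may take them $\mathcal C^2$. Going slowly enough along a maximizing sequence, we obtain $\phi=\phi_n$ and $\eta=\eta_n\to0$, depending only on $G$, such that for large $n$
$$
\E\phi'(\eps_0)=1,\qquad\E\phi^2(\eps_0)\le\eta^3,\qquad\|\phi'\|_\infty+\|\phi''\|_\infty\le\log n,\qquad\eta\ge1/\log n.
$$
Let $k\to\infty$ so slowly that $k\Lambda^k\eta\to0$, with $\Lambda$ from Lemma \ref{lemB}. Put $w=\lfloor\eta n\rfloor$ and $\widehat d=\widetilde d$. Let $\widehat f(t_i)$ be the average of $\phi(e_t(\widetilde d))-\E\phi(\eps_0)$ over $t_i-w<t\le t_i$.

By Lemma \ref{lemA}, uniformly in $t>n/2$,
$$
e_t(\widetilde d)-\eps_t=f(t)+(\widetilde d-d)\xi_t+O_\P(n^{-1/2-1/13}),
$$
and the sum of the squares of these quantities is $O_\P(1)$. By Taylor's formula, up to a uniform error $o_\P(\eta n^{-1/2})$, $\widehat f(t_i)$ is the average of
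$$
\big[\phi(\eps_t)-\E\phi(\eps_0)\big]+f(t)+(\phi'(\eps_t)-1)f(t)+(\widetilde d-d)\phi'(\eps_t)\xi_t .
$$
The first average has $L^2$ norm $O(\eta n^{-1/2})$. The second is within $O(\eta n^{-1/2})$ of $f(t_i)$ in $L^1$, since Lemma \ref{lemA} and Cauchy's formula give $\E|f'(x)|\le Cn^{-3/2}$ on $[3n/4,n]$. For the last two, the products of $\phi'(\eps_t)-1$ with $b(t)$, $b(t)S(t)$ and $\xi_t$ are martingale differences, and an average of $w$ consecutive $\xi_t$ has $L^2$ norm $O(w^{-1/2}\log n)$. These two averages are therefore $O_\P(k\,n^{-1/2}w^{-1/2}\log n)$, uniformly in $i$.

Hence $\max_i|\widehat f(t_i)-f(t_i)|=O_\P(k\eta n^{-1/2})$. Lemma \ref{lemB} gives $\widehat\mu_n-\mu=O_\P\big(n^{d-1/2}(k^{2d-1}+k\Lambda^k\eta)\big)=o_\P(n^{d-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
\textbf{1. The estimator.} Choose $c_0>0$ such that $\varpi=\min_\pm\P(\pm\xi_0\ge2c_0)>0$. For a small $\kappa>0$ depending only on $G$, put
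$$
D=\lfloor\kappa K_n\rfloor,\qquad\tau=n^{-1/2}(3\rho)^D,\qquad w=\lfloor\rho n/(10D)\rfloor .
$$
For small $\kappa$ and large $n$ we have $w\ge\rho n/(20D)$. We also have $\tau\ge e^{-K_n}$, because $n^{-1/2}\ge e^{-3K_n/4}$. Therefore
\begin{equation}\label{wQ}
w\ge w\,Q(\tau)\ge wK_n/n\ge\rho/(20\kappa).
\end{equation}
Take $10D$ consecutive blocks of $w$ integers in $W_n$. Let $\cT^\pm$ be the set of integers $t\in W_n$ such that $\pm\partial_{d'}e_t(d')\ge c_0$ for all $d'\in\cD_n$.

For $d'\in\cD_n$ and a polynomial $p$ of degree at most $D$, put $r_t=e_t(d')-x_0-p(t)$, and call $t$ a {\em contact} if $r_t<2\tau$. Call $(d',p)$ a {\em fit} if $r_t>-\tau$ for all integers $t\in W_n$, and at least $8D$ blocks contain both a contact in $\cT^+$ and a contact in $\cT^-$. The set of fits is relatively open. Let $(\widehat d,\widehat f)$ be the first fit with rational coordinates in a fixed enumeration, and use \eqref{est} with $k=\lfloor D/(2\log\Lambda)\rfloor$. If there is no fit, take $\widehat\mu_n=\overline X_n$.

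\medskip\noindent\textbf{2. The true parameter gives a fit.} Let $p_0$ be the Taylor polynomial of $f$ at $n$, of degree $D$. Cauchy's formula on $|z-n|=n/2$ and Lemma \ref{lemA} give $\E\sup_{W_n}|f-p_0|\le Cn^{-1/2}(2\rho)^D=o(\tau)$. So w.h.p.\ the pair $(d,p_0)$ satisfies $r_t>-\tau$ on $W_n$, and each $t$ with $\eps_t\le x_0+\tau$ is a contact. By Lemma \ref{lemA}, w.h.p.\ $\cT^\pm$ contains every integer $t\in W_n$ with $\pm\xi_t\ge2c_0$.

Fix a sign, say $+$. Call an interval {\em poor} if the proportion of its points with $\xi_t\ge2c_0$ is below $\varpi/2$. By the ergodic theorem there is $w_0$ such that $0$ lies in a poor interval of length at least $w_0$ with probability less than $1/100$. By \eqref{wQ} we may assume $w\ge w_0$. By the ergodic theorem again, w.h.p.\ at most $\rho n/(100w)\le D/5$ blocks are poor.

Since $\xi_t$ depends only on the past, the innovations at the successive times with $\xi_t\ge2c_0$ are independent with law $G$. Consider the event that a given block is not poor and contains no such time with $\eps_t\le x_0+\tau$. Conditionally on the past of the block, its probability is at most $\exp(-\varpi wQ(\tau)/2)$, which is below $1/100$ for small $\kappa$ by \eqref{wQ}. Since $D\to\infty$, Chebyshev's inequality for martingales shows that w.h.p.\ this event occurs for at most $D/5$ blocks. Counting both signs, we lose at most $4D/5$ blocks, so $(d,p_0)$ is a fit w.h.p.

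\medskip\noindent\textbf{3. Every fit is accurate.} The fits $(d,p_0)$ and $(\widehat d,\widehat f)$ have contacts of both types in at least $6D$ common blocks. Put $V=\widehat f-p_0$ and $g_t=e_t(\widehat d)-e_t(d)$. At a contact $t$ of $(\widehat d,\widehat f)$ we have $V(t)\ge g_t-3\tau$. At a contact $s$ of $(d,p_0)$ we have $V(s)\le g_s+3\tau$. In a common block, choose $t\in\cT^+$ and $s\in\cT^-$ if $\widehat d\ge d$, and the opposite otherwise. Then
$$
V(t)\ge c_0|\widehat d-d|-3\tau,\qquad V(s)\le3\tau-c_0|\widehat d-d| .
$$
A polynomial of degree at most $D$ cannot change sign in $6D$ disjoint blocks, so $|\widehat d-d|\le3\tau/c_0$.

The same inequalities show that $|V|\le3\tau$ at some real point between $s$ and $t$. Using every other common block, we get $D+1$ such points at mutual distances at least $w$. Lagrange's formula gives
$$
\sup_{W_n}|V|\le3\tau\sum_{i=0}^D\frac{(\rho n/w)^D}{i!\,(D-i)!}\le3\tau\frac{(40D)^D}{D!}\le3\tau(40e)^D\le3n^{-1/2}e^{-D}.
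$$
Lemma \ref{lemB} applies with $\eta=e^{-D}$. Since $k\asymp K_n$ and $\Lambda^ke^{-D}\le e^{-D/2}$, the error is $O_\P((nK_n^2)^{d-1/2})$.

\medskip\noindent\textbf{4. The lower bound.} Put $K=K_n+1$ and $\cT=\{1\le t\le n:\eps_t\le x_0+e^{-K}\}$. The size of $\cT$ is binomial with mean less than $K$, so $|\cT|\le2K$ w.h.p. Given $\cT$, each $\eps_t$ with $t\in\{1,\dots,n\}\setminus\cT$ has a density that is nonincreasing on $(x_0+e^{-K},\infty)$, zero elsewhere, and bounded by $Ce^K$. Shifting it by $s$ costs at most $Ce^K|s|$ in total variation.

The density of $G$ is bounded below on some interval. Hence $G=\varpi_1G_1+(1-\varpi_1)G_2$, with $\varpi_1>0$ and $I(G_1)<\infty$. Generate the past from this mixture, and let $\cJ$ be the set of $j\ge0$ for which $\eps_{-j}$ is drawn from $G_1$.

We use Lemma \ref{lemC} with $L=8K$, $N=An$ and $\varpi=\varpi_1$, where $A$ is a large constant. By Chebyshev's inequality, the cell $\cC_i$ fails to be full with probability at most $C/|\cC_i|\le C\max(i,1)^3/(NL^2)$. So the sum in \eqref{full} has expectation at most $C/N$, and \eqref{full} fails with probability at most $CL/N\le C/A$.

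Condition on $(\cJ,\cT)$, assuming \eqref{full} and $|\cT|\le2K$, and let $v$ and $g$ be given by the lemma. By \eqref{rep}, adding $\delta$ to $\mu$ has the same effect on the sample as adding $\delta v_j$ to each $\eps_{-j}$ and $\delta b(t)g(t)$ to each $\eps_t$, $1\le t\le n$. This does not move the innovations indexed by $\cT$. By \eqref{hell},
$$
\TV(P^n_\mu,P^n_{\mu+\delta})\le\frac CA+o(1)+C|\delta|(AnK^2)^{1/2-d}+C|\delta|\,n\,e^K2^{-4K}.
$$
We have $ne^K2^{-4K}\to0$, because $K\ge\frac23\log n$. Take $\delta=h(nK_n^2)^{d-1/2}$, and let $n\to\infty$, then $h\to0$, then $A\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $2\beta>0$ be a lower bound for the distance between support points. ``Rounding'' means taking the nearest support point.

\medskip\noindent\textbf{1. The recent innovations.} By Lemma \ref{lemA}, w.h.p.\ rounding $e_t(\widetilde d)$ gives $\eps_t$ for all $t>n/2$. Subtract $\overline X_n$ from the data, keep the last $n'=\lfloor n/2\rfloor$ observations, and renumber time so that they are $X_1,\dots,X_{n'}$. Their innovations are now known, and we have to estimate $\mu'=\mu-\overline X_n$.

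If $\eps_0,\dots,\eps_{-m+1}$ are also known, we can compute, for $1\le t\le n'$,
$$
Y_{t,m}(d')=\frac{X_t-\sum_{k<t}u_k(d')X_{t-k}-\eps_t}{b(t;d')}-\sum_{j<m}\frac{q_j(d')\,\eps_{-j}}{t+j}.
$$
By \eqref{rep},
\begin{equation}\label{Y}
Y_{t,m}(d)=\mu'+\sum_{j\ge m}\frac{q_j\,\eps_{-j}}{t+j}.
\end{equation}
On a compact subset of $(0,1/2)$, the $u_k(d')$ and their derivatives are uniformly summable. The functions $1/b(t;d')$ and $q_j(d')$ and their derivatives are $O(t^{1/2})$ and $O((j+1)^{1/2})$ respectively. Hence the functions $Y_{t,m}(d')$ and $Y_{t,m}(d')/q_m(d')$, for $t\le n'$ and $m\le n^2$, have a common Lipschitz constant $O_\P(n)$ on $\cD_n$. W.h.p.\ it is at most $n^2$.

\medskip\noindent\textbf{2. Refining $\widetilde d$.} Put $r=\lfloor n'/2\rfloor$, and let $J\ge n'$ be deterministic. We claim that the data and the $J$ most recent innovations provide $\widehat d\in\cD_n$ with
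\begin{equation}\label{dhat}
|\widehat d-d|\le(r/J)^{r-1}\quad\mbox{w.h.p.}
\end{equation}
Let $\alpha_j(d')=(-1)^j\binom{r-d'}j$ be the coefficients of $(1-z)^{r-d'}$. The $r$-th backward difference of $X$ at time $n'$ is $Z=\sum_{j\ge0}\alpha_j(d)\eps_{n'-j}$. Put $\Phi(d')=\sum_{j<J}\alpha_j(d')\eps_{n'-j}$, and let $\widehat d$ minimize $|\Phi(d')-Z|$ on $\cD_n$. The $\alpha_j(d)$ add up to zero and have constant sign for $j\ge r$, so
$$
\sum_{j\ge J}|\alpha_j(d)|=\Big|\binom{r-1-d}{J-1}\Big|\le\binom{J-1}{r-1}^{-1}\le(r/J)^{r-1}.
$$
Thus $\Phi(\widehat d)-\Phi(d)=O_\P((r/J)^{r-1})$. It suffices to show that $\inf_{\cD_n}|\Phi'|\to\infty$ in probability.

Put $s_r=2^rr^{-1/4}$. For $|j-r/2|\le\sqrt r$, we have $|\alpha_j'(d)|=\binom{r-d}j\sum_{i<j}(r-d-i)^{-1}\ge c2^r/\sqrt r$. So $\Phi'(d)$ has variance at least $cs_r^2$. Fourier inversion and Parseval's identity give, for $d'$ near $d$,
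$$
\max_j|\alpha_j'(d)|\le C\!\int_{-\pi}^\pi\!|1-e^{ix}|^{r-1}dx=o(s_r),\qquad\sum_j\alpha_j''(d')^2\le C\!\int_{-\pi}^\pi\!|1-e^{ix}|^{2r-2}dx\le Cs_r^2 .
$$
The first bound and Lindeberg's theorem give $s_r/|\Phi'(d)|=O_\P(1)$. The second shows that the integral of $|\Phi''|$ over $|d'-d|\le2n^{-1/3}$ is $o_\P(s_r)$. This proves \eqref{dhat}.

\medskip\noindent\textbf{3. Recovering one more innovation.} Take integers $\nu\ge2$, $k\ge1$ and $m\ge0$, with $M=\nu k+1\le n'$ and $m+M\le n^2$. With $y=(m+M)/(x+M)$, define
$$
R(x)=y^{-(M-1)}\big[yF_k(1-y)\big]^\nu\prod_{t=1}^M\frac{m+t}{x+t}.
$$
The factor before the product is a polynomial in $1/y$, and hence in $x$, of degree at most $M-1-\nu$. Therefore $R(x)=\sum_{t\le M}\lambda_t/(x+t)$ with $\sum\lambda_t=0$. At $x=-t$ we have $|1/y|\le1$, so this factor is at most $12^M$ in absolute value. For large $n$ it follows that
$$
\sum_t|\lambda_t|\le M\big(12(m+M)\big)^M\le n^{3M}.
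$$
We have $R(m)=1$. For $x\ge m$, each factor of the product is at most $y$. By \eqref{fejer}, for $i\ge1$,
$$
|R(m+i)|\le\Big(\frac{m+M}{k^2i}\Big)^\nu,\qquad\mbox{and}\qquad\frac{q_{m+i}}{q_m}\le\prod_{l=1}^i\Big(1+\frac1{2l}\Big)\le2\sqrt i .
$$
If $m+M\le\theta k^2$, then \eqref{Y} yields
\begin{equation}\label{dec}
\frac1{q_m}\sum_t\lambda_tY_{t,m}(d)=\eps_{-m}+\sum_{i\ge1}\omega_i\,\eps_{-m-i},\qquad\sum_i|\omega_i|\le6\theta^\nu .
\end{equation}
For finite support, take $\nu=2$ and $\theta<1$ so small that the last sum in the equality is always less than $\beta/2$ in absolute value. Otherwise take $\theta=1/e$ and $\nu=\lceil3\log n\rceil$. Then the same bound holds w.h.p.\ for all admissible $m$ simultaneously, by Markov's inequality. In both cases, rounding the left side of \eqref{dec}, computed at $\widehat d$, gives $\eps_{-m}$ provided that
\begin{equation}\label{prec}
n^{3M+2}\,|\widehat d-d|<\beta/2 .
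\end{equation}

\noindent\textbf{4. Two passes.} Apply Step 2 with $J=n'$, which gives $|\widehat d-d|\le2^{1-r}$. For $k=\lceil n^{4/5}\rceil$ we have $n^{3M+2}=e^{o(n)}$, so \eqref{prec} holds. Step 3 then recovers $\eps_{-m}$ successively for all $m\le n^{3/2}$.

Apply Step 2 again with $J=n'+\lfloor n^{3/2}\rfloor$, which gives $|\widehat d-d|\le n^{-n/9}$ for large $n$. Now \eqref{prec} holds for all $M\le n/30$. Step 3 with $k=\lfloor n/(40\nu)\rfloor$ recovers $\eps_{-j}$ for all $j<m_n$, where $m_n=\lfloor\theta k^2/2\rfloor\asymp n^2/\nu^2$. All the probability bounds above concern the true innovations, so w.h.p.\ both passes are free of errors.

\medskip\noindent\textbf{5. Extrapolation.} Take $M=\lfloor n/30\rfloor$, and define new weights by
$$
R(x)=\sum_{t=1}^M\frac{\lambda_t}{x+t}=\frac{x^{M-1}F_M(m_n/x)}{\prod_{t=1}^M(x+t)} .
$$
Then $\sum\lambda_t=1$ and $\sum|\lambda_t|\le M6^Mn^{2M}\le n^{3M}$. By \eqref{fejer}, $|R(j)|\le1/\max(j,m_nM^2)$ for $j\ge m_n$. Put $\widehat\mu_n=\overline X_n+\sum_t\lambda_tY_{t,m_n}(\widehat d)$. By \eqref{Y}, w.h.p.
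$$
\widehat\mu_n-\mu=\sum_{j\ge m_n}q_jR(j)\,\eps_{-j}+O\big(n^{2-n/90}\big).
$$
The sum has variance $O((m_nM^2)^{2d-1})$, and $m_nM^2\asymp n^4/\nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $z_j=(q_j/(t+j))_{1\le t\le n}\in\R^n$ and $\mathbf S=\sum_{j\ge0}\eps_{-j}z_j$. By \eqref{rep}, it suffices to bound $\TV(\mathbf S,\mathbf S+h\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. We show that the remote innovations can be replaced by variables with a Gaussian component, and we then move this component.

\medskip\noindent\textbf{1. Blocks.} Put $m=\lceil n^{2+\gamma}\rceil$. Fix an integer $r$ with $\gamma r/2>2+\gamma$, and put $w=r^2$. Choose $a$ such that the law $G_a$ of $\eps_0$ given $|\eps_0|\le a$ is not a point mass. Cut $\{m,m+1,\dots\}$ into blocks of length $w$. A block is {\em good} if $|\eps_{-j}|\le a$ for all its indices $j$. This has a fixed probability $\varpi>0$. Let $\cJ$ be the union of the good blocks. By Hoeffding's inequality and a union bound, outside an event of probability $O(n^2e^{-cn^\gamma})$,
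\begin{equation}\label{dense}
|\cJ\cap[x,x']|\ge\frac\varpi2\,(x'-x+1)\quad\mbox{for all integers }x\ge m,\ x'\ge x+\frac x{16n^2}.
\end{equation}
We condition on $\cJ$ and assume \eqref{dense}. The blocks remain independent.

Let $\Delta$ be the forward difference in $j$. By Newton's formula, the contribution to $\mathbf S$ of a good block starting at $j$ is
$$
U=\sum_{k<w}\Theta_k\,\Delta^kz_j,\qquad\Theta_k=\sum_{i<w}\binom ik\eps_{-j-i},
$$
where the $\eps_{-j-i}$ are independent with law $G_a$. Take $\sigma$, $\Theta'$ and $\zeta$ from Lemma \ref{lemD}, with independent copies for different blocks. We replace $U$ by
$$
\widetilde U=\sum_{k<r}\Theta'_k\,\Delta^kz_j+\sigma\sum_{i<w}\zeta_i\,z_{j+i}=\sum_{k<w}\widetilde\Theta_k\,\Delta^kz_j .
$$
The vectors $(\Theta_k)_{k<r}$ and $(\widetilde\Theta_k)_{k<r}$ have the same mixed moments of degree less than $r$.

Let $\mathbf S^{(j)}$ be the sum in which all the good blocks starting at or after $j$ are replaced. This series converges almost surely. Indeed, before conditioning, the block coefficients with $k=0$ are i.i.d., centered and square integrable, while $\sum_j\|z_j\|^2<\infty$ and $\sum_j\|\Delta^kz_j\|<\infty$ for $k\ge1$. In particular, for fixed $n$, $\mathbf S^{(j)}\to\mathbf S$ almost surely as $j\to\infty$.

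\medskip\noindent\textbf{2. The cost of the replacement.} Let $j$ be the start of a good block. The vectors $\mathbf S^{(j)}$ and $\mathbf S^{(j+w)}$ differ only in this block. Both contain an independent Gaussian summand with covariance $\sigma^2\Sigma_j$, where
$$
\Sigma_j=\sum_{i\in\cJ,\ i\ge j+w}z_i\,z_i^\top .
$$
Multiply by $\sigma^{-1}\Sigma_j^{-1/2}$, so that this summand has the standard density $\varphi$ on $\R^n$. By Lemma \ref{lemE}, the image of $\Delta^kz_j$ has norm at most $C(n^2/j)^{k+1/2}$.

By \eqref{hell}, deleting the terms $k\ge r$ from $U$ and $\widetilde U$ costs $O((n^2/j)^r)$ in total variation. For the remaining terms, expand $\varphi(\cdot-u)$ in $u$ up to degree $r-1$. The remainder has $L^1$ norm at most $C_r\|u\|^r$, and $C_r$ does not depend on the dimension, by rotation invariance. The expectations of the two Taylor polynomials coincide, because the moments match. Hence $\TV(\mathbf S^{(j)},\mathbf S^{(j+w)})\le C(n^2/j)^{r/2}$. Total variation is lower semicontinuous under weak convergence, so
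$$
\TV(\mathbf S^{(m)},\mathbf S)\le C\sum_{j\ge m}(n^2/j)^{r/2}\le Cn^{2+\gamma-\gamma r/2}\longrightarrow0 .
$$

\noindent\textbf{3. The shift.} Apply Lemma \ref{lemC} with $L=2n$, $N=3m$ and $\cT=\{1,\dots,n\}$. Every cell is an interval in $[m,\infty)$ whose length is at least $c/n$ times its left endpoint. By \eqref{dense}, all the cells are full for large $n$. We obtain $v$, supported by $\cJ$, with $\sum_jv_jz_j=\mathbf 1$ and $\|v\|\le C(mn^2)^{1/2-d}$. Shifting the Gaussian variables in $\mathbf S^{(m)}$ by $hv_j/\sigma$ gives
$$
\TV(\mathbf S^{(m)},\mathbf S^{(m)}+h\mathbf 1)\le C|h|\,n^{(4+\gamma)(1/2-d)}\le Cn^{-\gamma/2}.
$$
All these bounds are uniform over the sets $\cJ$ satisfying \eqref{dense}. The triangle inequality completes the proof.
\end{proof}

\subsection{Proofs of additional lemmas}

\begin{lem}\label{lemA}
Assume $\E[\eps_0^4]<\infty$. Then $\|f(t)\|_4\le Ct^{-1/2}$ for $1\le t\le n$, and $\|f(z)\|_4\le Cn^{-1/2}$ for $|z-n|\le n/2$. Moreover,
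$$
\sup_{d'\in\cD_n}\ \max_{n/2<t\le n}\Big(|e_t(d')-\eps_t|+|\partial_{d'}e_t(d')-\xi_t|\Big)=O_\P(n^{-1/13}).
$$
\end{lem}

\begin{proof}
The $L^4$ norm of a linear form in the $\eps_t$ is at most $C$ times its $L^2$ norm. So $\|S(z)\|_4\le C|z|^{d-1/2}$ for $\operatorname{Re}z\ge1$, and $\|\overline X_n-\mu\|_4\le Cn^{d-1/2}$. Stirling's formula for $b$ gives the bounds on $f$. It follows that $\max_{t\le n}|e_t(d)|=O_\P(n^{1/4})$ and $\max_{t>n/2}|f(t)|=O_\P(n^{-1/4})$.

Define $(\mathcal Lx)_t=-\sum_{k<t}x_{t-k}/k$ on $\R^n$. For the maximum norm, $\|\mathcal L\|\le1+\log n$. Since $(1-z)^{d'}=\exp((d'-d)\log(1-z))(1-z)^d$, we have $e(d')=\exp((d'-d)\mathcal L)e(d)$. So $e_t$ and its derivative vary by $O_\P(n^{1/4-1/3}\log^2n)$ on $\cD_n$, uniformly in $t$. Finally,
$$
(\mathcal Le(d))_t-\xi_t=\sum_{j\ge0}\frac{\eps_{-j}}{t+j}-\sum_{k<t}\frac{f(t-k)}k
$$
has $L^4$ norm $O(n^{-1/2}\log n)$ for $t>n/2$. Its maximum over these $t$ is therefore $O_\P(n^{-1/4}\log n)$.
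\end{proof}

\begin{lem}\label{lemB}
Assume $\E[\eps_0^4]<\infty$, and put $\Lambda=6e(8/\rho)^2$. Let $\eta=\eta_n\le1$. If $\max_i|\widehat f(t_i)-f(t_i)|=O_\P(\eta n^{-1/2})$ and $\widehat d-d=O_\P(\eta n^{-1/3})$, then the estimator \eqref{est} satisfies
$$
\widehat\mu_n-\mu=O_\P\Big(n^{d-1/2}\big(k^{2d-1}+\Lambda^k\eta\big)\Big).
$$
\end{lem}

\begin{proof}
Let $R$ be the function in \eqref{R1}. Then $xR(x)\to1$ as $x\to\infty$. For $x\ge0$ we have $(x+t_i)^2\ge(x+n/2)^2\ge x(x+n)$, so \eqref{fejer} gives $|R(x)|\le1/\max(x,nk^2)$. By \eqref{key} and \eqref{f}, the estimator computed with the true $f$ and $d$ has error $O_\P((nk^2)^{d-1/2})$.

At $x=-t_i$, the polynomial $R(x)\prod_l(x+t_l)$ is at most $6^kn^{2k-1}$ in absolute value. The spacing of the nodes is at least $\rho n/(4k)$. Hence
$$
\sum_i|\lambda_i|\le6^k\sum_{i=1}^{2k}\frac{(4k/\rho)^{2k-1}}{(i-1)!\,(2k-i)!}=6^k\frac{(8k/\rho)^{2k-1}}{(2k-1)!}\le\Lambda^k .
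$$
Finally, $b(t_i;\widehat d)/b(t_i)=1+O(|\widehat d-d|\log n)$ and $\max_i|f(t_i)|=O_\P(n^{-1/4})$. So each ratio in \eqref{est} has error $O_\P(\eta n^{d-1/2})$, uniformly in $i$.
\end{proof}

For the next lemma, let $p$ be a sufficiently large absolute integer, and fix disjoint closed subintervals $A_{1-p},\dots,A_0$ of $[1/4,1/2]$ with positive lengths. Given $L\ge1$ and $N\ge6\max(n,L)$, put $A_i=[i-\frac14,i+\frac14]$ for $1\le i\le L$, and $H=NL^2$. Define the {\em cells}
$$
\cC_i=\Big\{j\in\N:\ \sqrt{H/(j+n)}\in A_i\Big\},\qquad1-p\le i\le L .
$$
They are disjoint intervals contained in $[N/3,16H]$, and $|\cC_i|\asymp H/\max(i,1)^3$. Given $\cJ\subset\N$ and $\varpi>0$, call $\cC_i$ {\em full} if $|\cJ\cap\cC_i|\ge\varpi|\cC_i|/2$.

\begin{lem}\label{lemC}
Suppose that
\begin{equation}\label{full}
\cC_i\mbox{ is full for }i\le0,\qquad\mbox{and}\qquad\sum_{i:\ \cC_i\ \mathrm{not\ full}}i^{-2}\le\frac1{6L}.
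\end{equation}
Let $\cT\subset\{1,\dots,n\}$ with $|\cT|\le L/2$. There is a finitely supported sequence $v$, vanishing outside $\cJ$, with $\|v\|^2\le C(d,\varpi)H^{1-2d}$, such that
$$
g(t)=1-\sum_j\frac{q_jv_j}{t+j}
$$
vanishes on $\cT$ and satisfies $|g(t)|\le2^{-L/2}$ for $1\le t\le n$.
\end{lem}

\begin{proof}
Let $\mathcal I$ index the full cells. By \eqref{full}, at most $L/6$ cells are missing. Choose points $t_i\in\{1,\dots,n\}$, $i\in\mathcal I$, which cover $\cT$, repetitions being allowed. For any choice of $j_i\in\cJ\cap\cC_i$, write
\begin{equation}\label{prod}
\prod_{i\in\mathcal I}\frac{t-t_i}{t+j_i}=1-\sum_{i\in\mathcal I}\frac{c_i}{t+j_i}.
\end{equation}
This function vanishes on $\cT$. It is bounded by $2^{-L/2}$ on $[1,n]$, because $j_i\ge2n$. Put $s_i=\sqrt{H/(j_i+n)}\in A_i$. Computing the residues and using $t_l\le n$, we get
$$
|c_i|\le(j_i+n)\prod_{l\in\mathcal I\setminus\{i\}}\frac{s_l^2}{|s_l^2-s_i^2|}.
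$$

We claim that the last product is at most $C/\max(i,1)$. For $i\le0$ this follows from the separation of the intervals and from $\sum l^{-2}<\infty$. For $i\ge1$, start from
$$
\prod_{1\le l\le L,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(L!)^2}{(L-i)!\,(L+i)!}\le2e^{-i^2/(2L)} .
$$
Move each integer $l$, including $i$, to $s_l$, with $s_l=l$ for the missing cells. The logarithm of the $l$-th factor changes by $O(1/l+1/|l-i|)$ if $l\le2i$, and by $O(i/l^2)$ if $l>2i$. The product is thus multiplied by at most $(2i)^{C_0}$, with $C_0$ absolute. Deleting a missing cell $l$ multiplies it by $|1-s_i^2/s_l^2|\le e^{3i^2/l^2}$. By \eqref{full}, all these deletions cost at most $e^{i^2/(2L)}$. Each of the $p$ cells with $l\le0$ contributes a factor at most $i^{-2}$. The claim follows if $2p\ge C_0+1$.

Consequently $|c_i|\le CH/\max(i,1)^3\le C|\cJ\cap\cC_i|$. Now choose the $j_i$ independently and uniformly in $\cJ\cap\cC_i$, and take the expectation of \eqref{prod}. This gives $g$, with $q_jv_j=\E[c_i\mathbf 1_{\{j_i=j\}}]$ for $j\in\cJ\cap\cC_i$, $i\in\mathcal I$, and $v_j=0$ otherwise. So $|q_jv_j|\le C$ and $\|v\|^2\le C\sum_{j\le16H}q_j^{-2}\le CH^{1-2d}$.
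\end{proof}

\begin{lem}\label{lemD}
Let $r\ge2$, $w=r^2$ and $\gamma_i=\big(\binom ik\big)_{0\le k<r}\in\R^r$. Let $\Theta=\sum_{0\le i<w}Z_i\gamma_i$, where the $Z_i$ are i.i.d., bounded and not constant. Let the $\zeta_i$ be independent standard Gaussian variables. There are $\sigma>0$ and a finitely valued vector $\Theta'$, independent of $\zeta$, such that $\Theta'+\sigma\sum_i\zeta_i\gamma_i$ and $\Theta$ have the same mixed moments of degree less than $r$.
\end{lem}

\begin{proof}
We first show that no nonzero polynomial of degree $s<r$ vanishes on the support of $\Theta$. This support contains all the points $x+c\sum_i\epsilon_i\gamma_i$ with $\epsilon\in\{0,1\}^w$, for some $x\in\R^r$ and $c\ne0$. Suppose that the polynomial vanishes there. Taking $s$ successive differences, we see that the symmetric $s$-linear form of its leading part vanishes at $(\gamma_{i_1},\dots,\gamma_{i_s})$ whenever the indices are distinct. Split the indices into $r$ groups of size $r$. Each group spans $\R^r$, by Vandermonde's determinant. Taking $i_l$ in the $l$-th group shows that the form is zero, a contradiction.

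Let $\mathbf m(x)$ be the vector of the monomials of degrees $1,\dots,r-1$. Then $\E\,\mathbf m(\Theta)$ is interior to the convex hull of $\mathbf m(\R^r)$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with zero expectation, which would vanish on the support.

Adding $\sigma\sum_i\zeta_i\gamma_i$ acts on moment vectors by an affine map, which tends to the identity as $\sigma\to0$. For small $\sigma$, the preimage of $\E\,\mathbf m(\Theta)$ is therefore still in the convex hull. It is thus the moment vector of a finitely supported law.
\end{proof}

\begin{lem}\label{lemE}
In the setting of the proof of Theorem \ref{th4}, assume \eqref{dense}. For large $n$, all $j\ge m$ and all $0\le k<w$, the matrix $\Sigma_j$ is invertible and
$$
\big\|\Sigma_j^{-1/2}\Delta^kz_j\big\|\le C\,(n^2/j)^{k+1/2}.
$$
\end{lem}

\begin{proof}
Let $\lambda\in\R^n\setminus\{0\}$. Reducing to a common denominator, we have $\lambda^\top z_i=\omega(i)P(j/i)$, where $P\ne0$ is a polynomial of degree less than $n$ and
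$$
\omega(x)=\frac{\Gamma(x+1+d)}{\Gamma(d)\Gamma(x+1)}\,\frac{x^{n-1}}{\prod_{t=1}^n(x+t)} .
$$
For $x\ge n^2$ we have $\omega(x)\ge cx^{d-1}$. Also $|\omega(z)|\le C|z|^{d-1}$ for $\operatorname{Re}z\ge1$, so $|\omega^{(l)}(x)|\le C_lx^{d-1-l}$ by Cauchy's formula.

Let $\|P\|$ be the maximum of $|P|$ on $[0,1]$. Markov's inequality gives $\|P^{(l)}\|\le(2n^2)^l\|P\|$. Bounding a difference by the corresponding derivative, we get
\begin{equation}\label{up}
|\lambda^\top\Delta^kz_j|\le Cj^{d-1}(n^2/j)^k\|P\| .
\end{equation}
Put $\delta=1/(8n^2)$. By the same inequality, $|P|\ge\|P\|/2$ on a subinterval of $[0,1]$ of length $2\delta$. Let $[y,y+\delta]$ be its right half, so that $y\ge\delta$, and put $x_1=j/(y+\delta)\ge j$. The points $x$ with $j/x\in[y,y+\delta]$ form an interval in $[x_1,2x_1]$ that starts at $x_1$ and has length at least $\delta x_1^2/j\ge n^\gamma/8$. By \eqref{dense}, for large $n$ it contains at least $c\,\delta x_1^2/j$ points of $\cJ\cap[j+w,\infty)$. Therefore
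\begin{equation}\label{low}
\lambda^\top\Sigma_j\lambda\ge c\,x_1^{2d-2}\,\frac{\delta x_1^2}j\,\|P\|^2\ge c\,\frac{j^{2d-1}}{n^2}\,\|P\|^2 .
\end{equation}
Divide the square of \eqref{up} by \eqref{low} and take the supremum over $\lambda$.
\end{proof}

\end{document}
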